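# Learn-from-Predecessor Control of Vehicle Platoons: Optimal Attenuation Rates With and Without Derivative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In learn-from-predecessor (LFP) lateral control, each vehicle corrects its feedforward steering using errors that earlier vehicles recorded at the same point of the path. Li, Darbha and Zhou reported that this reduces the lateral error by a fixed factor per vehicle, and that a derivative learning gain is indispensable. This paper determines the best attenuation that the architecture allows. We consider identical, linear, noise-free vehicles whose feedforward does not exactly cancel the instantaneous effect of curvature. The learning gains are constant along the path, but may differ between vehicles and act on all predecessors.

Let $E_n$ be the $\mathcal L_2$ gain from curvature to the lateral error of the $n$th follower. The published design achieves only $E_n=\Theta(1/n)$. With first-derivative learning the optimal order is $n^{-2}$, even with a stable minimum-phase steering actuator of any order. For an ideal actuator we accelerate the published design to this order by an explicit two-predecessor law. We also find the exact optimal constant for full-state learning, under a coprimeness condition.

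Without derivatives, an ideal-actuator platoon can still drive the error to zero, under conditions that the published design implies. The optimum is then asymptotic to $4\pi^2|c|/(\mu\ln n)^2$, with explicit vehicle constants $c$ and $\mu$. Any actuator lag turns this decay into a positive floor. Finally, if a first-order lag is unknown, even arbitrary linear filters and preview cannot beat order $n^{-4}$ in the worst case.

## 1. Introduction

Lateral string stability concerns how path-tracking errors change from one vehicle of a platoon to the next. Li et al. (2026a,b) compared these errors at a common arc length and introduced the LFP strategy. Among the four cases examined by Li et al. (2026a), the only one reported to be string stable is LFP with proportional–derivative learning of the lateral error. A Bode integral argument showed that the derivative gain cannot be removed. Li et al. (2026c) later obtained a contraction for a feedback-linearized model by also learning from the second derivative.

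LFP is a form of iterative learning control in which vehicles play the role of trials (Arimoto et al., 1984; Bristow et al., 2006). The classical prescription is to differentiate the error as many times as the relative degree (Sugie and Ono, 1991). Laws that use several past trials (Bien and Huh, 1989) or trial-dependent gains (Owens and Feng, 2003) are also established. Their counterparts in numerical analysis are polynomial iterations, whose speed is governed by potential theory (Eiermann et al., 1985; Nevanlinna, 1993). We adopt that viewpoint. To our knowledge, three questions remain unanswered:

- How fast does the published LFP design attenuate errors, and how much can other gains improve it?
- What is lost when the derivative is removed?
- Does geometric attenuation survive a steering lag?

Under Assumption 1 below, our contributions are:

1. The published design has propagation gain exactly one, and its error gain decays like $1/n$.
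2. Every law using fewer derivatives than the relative degree has error gain at least of order $n^{-2}$. One derivative attains this order, whatever the relative degree.
3. For an ideal actuator and coprime transfer functions, the full-state optimum is asymptotic to $\pi|c|/(\tau n)^2$.
4. For an ideal actuator satisfying two frequency-response conditions, the derivative-free optimum is asymptotic to $4\pi^2|c|/(\mu\ln n)^2$. With a lag it does not tend to zero.
5. Under an unknown first-order lag, no linear time-invariant (LTI) learning law attenuates geometrically, uniformly in the lag.

Section 2 formulates the problem, and Section 3 defines the attenuation measure. Section 4 proves the optimal rates. Section 5 evaluates the constants, and Section 6 concludes.

## 2. Formulation of the learning problem for vehicle platoons

### 2.1. Tracking error dynamics

The leader has index $0$, so vehicle $n$ has $n$ predecessors. Primes on signals denote arc-length derivatives, $s$ is the corresponding Laplace variable, and initial states are zero. Let $\kappa$ be the desired curvature and $\delta_n$ the steering angle. Let $\mathbf e_n=(y_n,\tilde\theta_n)^\top$ collect the lateral and heading errors. The model of Li et al. (2026a) is

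$$
\hat{\mathbf M}(s)\mathbf e_n=\mathbf B\delta_n-\mathbf F\kappa,\qquad \hat{\mathbf M}(s)=s^2v_x^2\mathbf M+sv_x\mathbf C+\mathbf L,
$$

where $\mathbf M=\operatorname{diag}(m,I_z)$, $\mathbf B=C_f(1,a)^\top$, and

$$
\mathbf C=\frac1{v_x}\begin{bmatrix}C_f+C_r&aC_f-bC_r\\ aC_f-bC_r&a^2C_f+b^2C_r\end{bmatrix},\quad
\mathbf L=\begin{bmatrix}0&-C_f-C_r\\0&bC_r-aC_f\end{bmatrix},\quad
\mathbf F=\begin{bmatrix}mv_x^2+aC_f-bC_r\\ a^2C_f+b^2C_r\end{bmatrix}.
$$

Here $v_x$ is the speed, $m$ the mass, $I_z$ the yaw inertia, $a,b$ the axle distances, and $C_f,C_r$ the cornering stiffnesses. The steering command is

$$
u_n=-\mathbf K_{fb}(s)\mathbf e_n+u_{l,n},\qquad \mathbf K_{fb}=\mathbf K_P+sv_x\mathbf K_D,\qquad u_{l,0}=k_{ff}\kappa,
$$

where $u_{l,n}$ is the learned term. The actuator is *ideal* if $\delta_n=u_n$. It is *lagged* if $\delta_n$ is obtained from $u_n$ through a stable, minimum-phase, strictly proper rational filter of unit DC gain.

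In either case the closed loop has a state $\mathbf x_n\in\mathbb R^k$ satisfying

$$
\mathbf x_n'=\mathbf A\mathbf x_n+\mathbf b\,(u_{l,n}-u_{l,0})+\mathbf b_0\kappa,\qquad
y_n=P(s)(u_{l,n}-u_{l,0})+W(s)\kappa. \tag{1}
$$

Write

$$
\chi(s)=\det(s\mathbf I-\mathbf A)=\prod_{i=1}^k(s+\alpha_i),\qquad P=\frac N\chi,\qquad W=\frac{N_W}\chi,\qquad \tau=\sum_i\alpha_i .
$$

**Assumption 1.** The polynomials $\chi$ and $N$ are Hurwitz. For some $\rho\ge2$, $\beta>0$ and $c\ne0$, as $s\to\infty$,

$$
P(s)=\beta s^{-\rho}\bigl(1-\mu/s+O(s^{-2})\bigr),\qquad W(s)=cs^{-2}+O(s^{-3}).
$$

This assumption is in force throughout. For an ideal actuator, $\rho=2$ and $N$ is proportional to $I_zv_x^2s^2+b(a+b)C_rs+(a+b)C_r$. With $F_1$ the first entry of $\mathbf F$,

$$
\beta=\frac{C_f}{mv_x^2},\quad c=\frac{C_fk_{ff}-F_1}{mv_x^2},\quad
\tau=\frac{\operatorname{tr}\mathbf M^{-1}(\mathbf C+\mathbf B\mathbf K_D)}{v_x},\quad
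\mu=\tau-\frac{b(a+b)C_r}{I_zv_x^2}. \tag{2}
$$

Assumption 1 therefore requires stabilizing feedback and excludes one value of $k_{ff}$. For a lagged actuator, $\rho\ge3$ and $c=-F_1/(mv_x^2)$.

The model of Li et al. (2026c), with a common perturbation in place of $\kappa$, is the case $P=W=1/(s^2+k_2s+k_1)$. It has $c=1$ and $\tau=\mu=k_2$.

### 2.2. Classes of learning laws

For an integer $d\ge0$, the class $\mathcal D_d$ consists of the laws

$$
u_{l,n}=u_{l,0}+\sum_{i<n}K_{n,i}(s)\,y_i,
$$

where the $K_{n,i}$ are arbitrary real polynomials of degree at most $d$. By (1), $y_n=WS_n\kappa$ with

$$
S_0=1,\qquad S_n=1+P\sum_{i<n}K_{n,i}S_i. \tag{3}
$$

The full-state class $\mathcal X$ consists of the laws $u_{l,n}=u_{l,0}+\sum_{i<n}\mathbf K_{n,i}\mathbf x_i$, with arbitrary real row vectors $\mathbf K_{n,i}$. We have $\mathcal D_0\subset\mathcal D_1\subset\mathcal X$.

The scalar-output law of Li et al. (2026a) lies in $\mathcal D_1$, and their vector-output law lies in $\mathcal X$. The law of Li et al. (2026c) lies in $\mathcal D_2$.

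## 3. Lateral error attenuation

### 3.1. Definition of the error gain

For a stable transfer function, $\|\cdot\|$ denotes the $\mathcal H_\infty$ norm.

**Definition 1.** The *error gain* $E_n$ of a law is the norm of the transfer function from $\kappa$ to $y_n$. For a class $\mathcal C$, let $E_n^*(\mathcal C)$ be the infimum of $E_n$ over $\mathcal C$.

A lower bound on $E_n^*$ applies even to gains designed solely for vehicle $n$. Each of our upper bounds is attained by one law for all $n$ simultaneously.

### 3.2. Attenuation of the published design

The published law is $u_{l,n+1}=u_{l,n}+K_Ly_n$ with $K_L=K_{LP}+K_{LD}s$. It gives $y_{n+1}=Hy_n$, where $H=1+K_LP$. When the design procedure in Remark 4 of Li et al. (2026a) succeeds, it delivers

$$
\rho=2,\quad K_{LP},K_{LD}<0,\quad |H(j\omega)|<1\ \ \forall\omega\in\mathbb R,\quad
\lambda:=\lim_{\omega\to\infty}\omega^2\bigl(1-|H(j\omega)|^2\bigr)>0. \tag{4}
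$$

Expanding at infinity gives

$$
\lambda=2\beta\bigl(\mu|K_{LD}|-|K_{LP}|\bigr)-\beta^2K_{LD}^2. \tag{5}
$$

Section 4.2.3 of that paper identifies the pointwise inequality in (4) with $\|H\|<1$. The two differ because $H(\infty)=1$.

**Proposition 1.** *Under (4), $\|H\|=1$, and no $\gamma<1$ satisfies $\|y_1\|_{\mathcal L_2}\le\gamma\|y_0\|_{\mathcal L_2}$ for all $\kappa\in\mathcal L_2$. Moreover, $E_n\sim 2|c|/(\mathrm e\lambda n)$.*

*Proof.* The first claim follows from (4) and $H(\infty)=1$. If such a $\gamma$ existed, long sinusoidal curvatures would give $|HW|\le\gamma|W|$ at every frequency. This fails for large $\omega$.

On any bounded frequency interval, $|WH^n|$ decays exponentially in $n$. With $t=\omega^{-2}$,

$$
|WH^n|=(1+o(1))\,|c|\,t\exp\bigl(-(1+o(1))n\lambda t/2\bigr),
$$

where both $o(1)$ terms are independent of $n$ and vanish as $t\to0$. Maximizing over $t$ proves the last claim. ∎

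## 4. Optimal attenuation analysis

Table 1 collects the optimal rates.

*Table 1. The optimal error gain $E_n^*$. The two exact constants require the additional hypotheses of Theorems 8 and 9.*

| Learned signals | Ideal actuator ($\rho=2$) | Lagged actuator ($\rho\ge3$) |
|---|---|---|
| $y$ | $\sim4\pi^2\lvert c\rvert/(\mu\ln n)^2$ | bounded away from zero |
| $y,y'$ | $\Theta(n^{-2})$ | $\Theta(n^{-2})$ |
| full state | $\sim\pi\lvert c\rvert/(\tau n)^2$ | $\Theta(n^{-2})$ |
| $y,y',y''$ | geometric attenuation in the model of Li et al. (2026c) | $\Theta(n^{-2})$ |

We need three preliminary results. Let $\mathcal R_n$ be the set of real rational functions $q/\chi^n$, with $q$ a polynomial, that equal $s^{-2}+O(s^{-3})$ at infinity.

**Lemma 2.** *As $n\to\infty$, $\min_{R\in\mathcal R_n}\|R\|\sim\pi/(\tau n)^2$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Suppose $N$ and $\chi$ are coprime. There are $\vartheta<1$ and real polynomials $q_r$, $r\ge1$, such that $G_r=Nq_r/\chi^{kr}$ is proper and $\|1-G_r\|=O(\vartheta^r)$.*

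*Proof.* The function $Z(s)=\chi(-s)/\chi(s)$ has modulus one on the imaginary axis. At each zero $z$ of $N$ we have $1<|Z(z)|<\infty$, because $\operatorname{Re}z<0$ and $\chi(z)\neq0$. Take

$$
G_r(s)=\prod_{N(z)=0}\bigl(1-(Z(s)/Z(z))^r\bigr),
$$

counting zeros with multiplicity. Each factor vanishes at its own $z$ and is exponentially close to one on the axis. The product is real because the nonreal zeros occur in conjugate pairs. ∎

**Lemma 4 (classical).** *Let $\mathcal K\subset\mathbb C$ be a compact connected set with more than one point and with connected complement. Let $g$ be the Green function of the complement with pole at infinity, extended by zero on $\mathcal K$.*

*(a) A polynomial $p$ of degree at most $n$ satisfies $|p(z)|\le \mathrm e^{ng(z)}\max_{\mathcal K}|p|$.*

*(b) $g(z)^2\le4\operatorname{dist}(z,\mathcal K)/\operatorname{diam}\mathcal K$.*

*(c) Let $\gamma>0$, and let $\Phi$ be analytic near $\{g\le\gamma\}$ with $|\Phi|\le B$ on that set. Some polynomial of degree at most $n$ is within $CB\sum_{i>n}i\,\mathrm e^{-i\gamma}$ of $\Phi$ on $\mathcal K$, where $C$ is an absolute constant.*

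Part (a) is the Bernstein–Walsh inequality (Ransford, 1995). Part (b) follows by integrating Löwner's bound $|\Psi'(w)|\ge\operatorname{cap}(\mathcal K)(1-|w|^{-2})$ for the exterior conformal map $\Psi$, and using $\operatorname{cap}\mathcal K\ge\frac14\operatorname{diam}\mathcal K$ (Pommerenke, 1975). For (c), truncate the Faber series. Its $i$th coefficient is at most $B\mathrm e^{-i\gamma}$, and the $i$th Faber polynomial is at most $Ci$ on $\mathcal K$ (Kövari and Pommerenke, 1967).

### 4.1. Learning with derivatives

#### 4.1.1. A lower bound for all gains

**Theorem 5.** *If $\mathcal C=\mathcal X$, or $\mathcal C=\mathcal D_d$ with $d<\rho$, then*

$$
E_n^*(\mathcal C)\ge(1-o(1))\,\frac{\pi|c|}{(\tau n)^2}.
$$

*Proof.* Let $V_n=\{q/\chi^n:\ q\text{ real},\ \deg q<kn\}$, with $V_0=\{0\}$.

For $\mathcal D_d$, each $PK_{n,i}$ belongs to $V_1$. Induction in (3) gives $S_n-1\in V_n$, and hence $WS_n\in c\mathcal R_{n+1}$.

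For $\mathcal X$, write $u_{l,n}-u_{l,0}=v_n\kappa$. Then

$$
\mathbf x_n=(s\mathbf I-\mathbf A)^{-1}(\mathbf bv_n+\mathbf b_0)\kappa, \tag{6}
$$

so $v_n\in V_n$ by induction. Since $Pv_n=O(s^{-3})$, we again have $W+Pv_n\in c\mathcal R_{n+1}$. Lemma 2 completes both cases. ∎

In particular, second-derivative learning loses its geometric rate under any actuator lag, and no choice of gains restores it.

#### 4.1.2. An explicit accelerated design

The next law is a semi-iterative acceleration in the spirit of Brakhage (1987).

**Theorem 6.** *Assume (4), and let $\tilde u_n=u_{l,n}+K_Ly_n$ be the published update. The law*

$$
u_{l,n+1}=\frac{n+2}{n+4}\,(u_{l,n}+\tilde u_n)-\frac n{n+4}\,\tilde u_{n-1},\qquad n\ge0, \tag{7}
$$

*belongs to $\mathcal D_1$. It satisfies $\|y_n\|_{\mathcal L_2}\le\|y_0\|_{\mathcal L_2}$ for every $\kappa\in\mathcal L_2$, and*

$$
E_n\le\frac{24}{(n+2)(n+3)}\left\|\frac W{(K_LP)^2}\right\|<\infty.
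$$

*Proof.* The weights in (7) sum to one. Hence the law is in $\mathcal D_1$, and (1) gives $y_n=p_n(H)y_0$, where

$$
p_0=1,\qquad(n+4)p_{n+1}(z)=(n+2)(1+z)p_n(z)-nz\,p_{n-1}(z).
$$

The polynomials $Q_n(z)=\sum_{i=0}^n(i+1)(n+1-i)z^i$ have generating function $\sum_n Q_nt^n=(1-t)^{-2}(1-zt)^{-2}$. Differentiating in $t$ yields

$$
(n+1)Q_{n+1}=(n+2)(1+z)Q_n-(n+3)zQ_{n-1}.
$$

Since $Q_n(1)=\binom{n+3}3$, it follows that $p_n=Q_n/Q_n(1)$. Thus $p_n(H)$ is a convex combination of powers of $H$, and its norm is at most one. Furthermore,

$$
(1-z)^2Q_n(z)=(n+1)(1+z^{n+2})-2\sum_{i=1}^{n+1}z^i,
$$

which has modulus at most $4(n+1)$ for $|z|\le1$. Substituting $z=H(j\omega)$ gives the bound. It is finite because $1-H=-K_LP$ is minimum phase with relative degree one. ∎

**Remark 1.** Law (7) needs no model information beyond (4). It also needs only the predecessor link, since vehicle $n$ can transmit the two signals $u_{l,n+1}$ and $\tilde u_n$.

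#### 4.1.3. One derivative suffices at every relative degree

With a lagged actuator, $K_LP$ has relative degree at least two, so the Bode integral excludes $|H(j\omega)|<1$ at all frequencies. Vehicle-dependent gains still attain the optimal order.

**Theorem 7.** *For every $\rho\ge2$, some law in $\mathcal D_1$ has $E_n=O(n^{-2})$.*

*Proof.* We use $W$ only through the bound $|W(j\omega)|=O(1/(1+\omega^2))$. We may therefore take $P=N/\chi$ in lowest terms, and let $k$ and $\alpha_i$ refer to the reduced denominator. Define

$$
U_J=\operatorname{span}\{s^\ell P^i:\ 1\le i\le J,\ 0\le \ell\le\min(i,k-1)\}.
$$

*Step 1: membership in $U_J$.* Let $J\ge k$, and let $T=N^kq/\chi^J$ be $O(s^{-k\rho})$. We claim that $T\in U_J$.

Put $J'=J-k$. The $k(J'+1)$ polynomials $s^\ell N^i\chi^{J'-i}$, with $0\le\ell<k$ and $0\le i\le J'$, are linearly independent. Indeed, reducing a linear relation modulo $\chi$ shows that the coefficients with $i=J'$ vanish. One then divides by $\chi$ and repeats.

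These polynomials therefore span all polynomials of degree less than $k(J'+1)$. Since $T/P^k=q/\chi^{J'}$ is proper, $q$ lies in this span. Hence $T$ is a combination of the functions $s^\ell P^{i+k}$, as claimed.

*Step 2: an accurate element of $U_J$.* The real rational function

$$
h(s)=\frac1k\sum_{i=1}^k\frac{s-\bar\alpha_i}{s+\alpha_i}
$$

is an average of all-pass factors, so $\|h\|\le1$. On the imaginary axis, $1-h=\frac2k\sum_i\operatorname{Re}\alpha_i/(s+\alpha_i)$ has positive real part, and it is of exact order $1/\omega$ at infinity. Hence $W/(1-h)^2$ is bounded on the axis.

Let $f_r=\frac1r\sum_{i=0}^{r-1}h^i$. Then $f_r(\infty)=1$, and on the axis

$$
|f_r|\le\min\Bigl\{1,\frac2{r|1-h|}\Bigr\}.
$$

With $G_r$ from Lemma 3, set $T_r=(1-f_r^2)^{k\rho}G_r^k$. Since $\rho\le k$, Step 1 gives $T_r\in U_{3k^2r}$. On the axis,

$$
|1-T_r|\le2^{k\rho}|f_r|^2+O(\vartheta^r).
$$

Therefore $\|W(1-T_r)\|=O(r^{-2})$.

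*Step 3: realization by a single law.* By (3), vehicle $n$ can realize any $S_n\in1+L_n$, where

$$
L_n=\operatorname{span}\{PS_i,\ sPS_i:\ i<n\}.
$$

We have $L_1=U_1$. List the remaining monomials that span the spaces $U_J$ in order of increasing power of $P$. Each equals $Pf$ or $sPf$ for an earlier monomial $f$.

For odd $n$, choose $S_n$ to minimize $\|WS\|$ over $1+L_n$. For even $n\ge2$, let $f\in L_n$ be the monomial that generates the next one on the list. Set $S_n=S_{n-1}+\epsilon_nf$, with $\epsilon_n\ne0$ so small that $E_n\le2E_{n-1}$. This is possible because $S_{n-1}(\infty)=1$ forces $E_{n-1}>0$. Then $Pf$ and $sPf$ belong to $L_{n+1}$.

Every two vehicles thus add one monomial, so $U_J\subset L_n$ for $n\ge2kJ$. Step 2 now gives $E_n=O(n^{-2})$. ∎

#### 4.1.4. The exact constant for full-state learning

**Theorem 8.** *Suppose $\rho=2$, and both $N$ and $N_W$ are coprime to $\chi$. Then*

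$$
E_n^*(\mathcal X)\sim\frac{\pi|c|}{(\tau n)^2},
$$

*and one law in $\mathcal X$ attains this asymptotic value.*

*Proof.* Theorem 5 gives the lower bound. For the upper bound, we first show that every vehicle can choose $v_n$ freely from a dense subset of $V_n$.

Coprimeness makes $(\mathbf A,\mathbf b)$ and $(\mathbf A,\mathbf b_0)$ controllable. The entries of $(s\mathbf I-\mathbf A)^{-1}\mathbf b$ therefore span $V_1$, as do those of $(s\mathbf I-\mathbf A)^{-1}\mathbf b_0$. In particular, all of $V_1$ is available to vehicle 1.

Suppose all of $V_n$ is available to vehicle $n$, and it chooses $v_n=q/\chi^n$ with $q$ coprime to $\chi$. Such choices are dense in $V_n$. By (6), the next vehicle has access to $V_n+v_nV_1$. Coprimeness makes this sum direct, so it has dimension $k(n+1)$ and equals $V_{n+1}$. Consequently, one law achieves

$$
E_n\le(1+1/n)\min_{v\in V_n}\|W+Pv\|\qquad\text{for all }n\ge1.
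$$

For large $n$, take $r=\lfloor\sqrt n\rfloor$ and a minimizer $R\in\mathcal R_{n+1-kr}$ from Lemma 2. The function $(cR-W)G_r$ has the form $Nq/\chi^{n+1}$ and is $O(s^{-3})$. Hence $v=(cR-W)G_r/P$ lies in $V_n$. Finally,

$$
\|W+Pv\|=\|cRG_r+W(1-G_r)\|\le(1+o(1))\frac{\pi|c|}{(\tau n)^2}+O(\vartheta^{r}).\qquad∎
$$

### 4.2. Learning without derivatives

Proposition 8 of Li et al. (2026a) rules out a contraction when $K_{LD}=0$. Convergence nevertheless remains possible, and its optimal speed can be found exactly.

**Theorem 9.**

*(a) Suppose $\rho=2$, $\mu>0$, and $P(j\omega)\notin(-\infty,0]$ for all real $\omega$. Then*

$$
E_n^*(\mathcal D_0)\sim\frac{4\pi^2|c|}{(\mu\ln n)^2},
$$

*and one law in $\mathcal D_0$ attains this asymptotic value.*

*(b) If $\rho\ge3$, then $\inf_nE_n^*(\mathcal D_0)>0$.*

**Remark 2.** The hypotheses of (a) hold whenever some gains satisfy (4). Equation (5) forces $\mu>0$. Also, $P(j\omega)\le0$ would give $\operatorname{Re}H(j\omega)\ge1$.

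The logarithm arises because $P$ is two-to-one near infinity. A polynomial in $P$ that is controlled on the right half-plane is also controlled on a mirrored half-plane. Far from the origin it can be large only in the strip of width $\mu$ between them, and harmonic measure decays exponentially along that strip.

*Proof of Theorem 9.* By (3), $S_n=p_n(P/\beta)$ for a real polynomial $p_n$ with $\deg p_n\le n$ and $p_n(0)=1$. Conversely, every such sequence with $\deg p_n=n$ comes from a law, because $(p_n(z)-1)/z$ is a combination of $p_0,\dots,p_{n-1}$. An arbitrarily small perturbation makes each degree exact. It therefore suffices to estimate, separately for each $n$, the infimum of

$$
E=\|W\,p(P/\beta)\|,\qquad\deg p\le n,\quad p(0)=1.
$$

The maximum principle gives

$$
|W(s)\,p(P(s)/\beta)|\le E\qquad\text{for }\operatorname{Re}s\ge0. \tag{8}
$$

For part (a), we use the conformal coordinate near infinity

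$$
\zeta=\sqrt{\beta/P(s)}=s+\mu/2+O(1/s), \tag{9}
$$

in which $P/\beta=\zeta^{-2}$. Fix $\eta\in(0,1)$, and write

$$
\Sigma_\nu=\{\zeta:\ |\operatorname{Re}\zeta|\le\nu/2,\ \operatorname{Im}\zeta\ge Y_0\}.
$$

The large constant $Y_0$, and all other constants below, are independent of $n$ and $p$.

*Lower bound in (a).* Let $\nu=(1+\eta)\mu$, and consider the even function

$$
f(\zeta)=\frac{|c|\,p(\zeta^{-2})}{E\,\zeta^2}.
$$

By (9), points with $|\zeta|\ge Y_0$ and $\operatorname{Re}\zeta\ge\nu/2$ correspond to $\operatorname{Re}s>0$. Also $\zeta^2W\to c$. Hence (8) and evenness give

$$
|f(\zeta)|\le1+\eta\qquad\text{for }|\zeta|\ge Y_0,\ |\operatorname{Re}\zeta|\ge\nu/2. \tag{10}
$$

Next choose a closed disc in the open right half-plane on which $W\ne0$. Its image under $P/\beta$ contains a disc, and on that disc $|p|\le CE$ by (8). Lemma 4(a) then gives $\ln|f(\zeta)|\le C'n$ for all $|\zeta|\ge Y_0$.

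The function $f$ is bounded on $\Sigma_\nu$. The harmonic measure of the base of this half-strip is at most $\frac4\pi\mathrm e^{-\pi(\operatorname{Im}\zeta-Y_0)/\nu}$. The two-constants theorem therefore yields

$$
\ln|f(\zeta)|\le\ln(1+\eta)+C''n\,\mathrm e^{-\pi\operatorname{Im}\zeta/\nu}\qquad\text{on }\Sigma_\nu.
$$

Put $Y=(1+\eta)(\nu/\pi)\ln n$. For $\operatorname{Im}\zeta\ge Y$ the last term is $O(n^{-\eta})$. Together with (10) and evenness, this shows that, for large $n$, $|f|\le1+2\eta$ outside

$$
\{|\zeta|<Y_0\}\cup\{|\operatorname{Re}\zeta|<\nu/2,\ |\operatorname{Im}\zeta|<Y\}.
$$

This set lies within a bounded distance of the segment $[-jY,jY]$. For large $n$ it is thus inside the ellipse $\zeta=\frac Y2(\xi-\xi^{-1})$, $|\xi|=1+\eta$. The function $\xi^2f(\zeta(\xi))$ is analytic for $|\xi|\ge1+\eta$ and equals $4|c|/(EY^2)$ at infinity. By the maximum principle,

$$
\frac{4|c|}{EY^2}\le(1+\eta)^2(1+2\eta).
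$$

Letting $n\to\infty$ and then $\eta\to0$ proves the lower bound.

*Upper bound in (a).* Now let $\nu=(1-\eta)\mu$. Let $\Gamma=\{P(j\omega)/\beta:\omega\in\mathbb R\}\cup\{0\}$, and let $\Omega$ be the unbounded component of its complement. We apply Lemma 4 to $\mathcal K=\mathbb C\setminus\Omega$. By hypothesis, $(-\infty,0)\subset\Omega$.

Since $P$ has no imaginary zeros, the nonzero points of $\Gamma$ near $0$ come from large $|\omega|$. By (9), the corresponding values of $\zeta$ have $|\operatorname{Re}\zeta|$ close to $\mu/2$. For large $Y_0$, the image of $\Sigma_\nu$ under $\zeta\mapsto\zeta^{-2}$ therefore avoids $\Gamma$. This image is connected and meets the negative axis, so it lies in $\Omega$.

It follows that $g(\zeta^{-2})$ is positive and harmonic on $\Sigma_\nu$. For a small $c_1>0$, the minimum principle gives

$$
g(\zeta^{-2})\ge c_1\cos(\pi\operatorname{Re}\zeta/\nu)\,\mathrm e^{-\pi\operatorname{Im}\zeta/\nu}\qquad\text{on }\Sigma_\nu.
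$$

In addition, $g$ has a positive lower bound on $(-\infty,-Y_0^{-2}]$. With $Y=(1-\eta)(\nu/\pi)\ln n$ and $n$ large, we obtain

$$
g\ge c_1n^{\eta-1}\qquad\text{on the ray }(-\infty,-Y^{-2}]. \tag{11}
$$

Off this ray, use principal branches to define

$$
\psi(z)=\frac2{1+\sqrt{1+Y^2z}},\qquad\Phi=\psi^{2+\eta}.
$$

This is a form of the ideal cutoff characteristic of Bode (1945). We have $\Phi(0)=1$. Because the square root has positive real part,

$$
|\psi|\le2,\qquad|z\psi(z)^2|=\frac4{Y^2}\left|\frac{\sqrt{1+Y^2z}-1}{\sqrt{1+Y^2z}+1}\right|\le\frac4{Y^2}. \tag{12}
$$

By (11), Lemma 4(c) applies to $\Phi$ with $\gamma=\frac12c_1n^{\eta-1}$ and $B=8$. Since $n\gamma$ is a positive power of $n$, it gives a polynomial $p$ of degree at most $n$ with $\max_{\mathcal K}|p-\Phi|=o(1/n)$. Conjugate symmetry lets us take $p$ real. Since $0\in\mathcal K$, adding a constant of size $o(1/n)$ makes $p(0)=1$.

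Choose $\omega_0$ so that $|W|\le(1+\eta)|c||P/\beta|$ for $|\omega|\ge\omega_0$. At these frequencies, (12) gives

$$
|W\Phi(P/\beta)|\le(1+\eta)2^\eta\,\frac{4|c|}{Y^2}.
$$

For $|\omega|\le\omega_0$, $|P|$ is bounded below, so $|W\Phi(P/\beta)|=O(Y^{-2-\eta})$. Letting $n\to\infty$ and then $\eta\to0$ proves the upper bound.

*Proof of (b).* Near infinity use the coordinate $\zeta=(\beta/P)^{1/\rho}=s+O(1)$. Fix a large $Y_0$ and consider the arc $|\zeta|=Y_0$, $|\arg\zeta|\le\pi/\rho$. Since $\pi/\rho<\pi/2$, it corresponds to a compact subset of the right half-plane on which $|W|\ge w_0>0$. Along this arc, $P/\beta=\zeta^{-\rho}$ covers a full circle centered at the origin. By (8), $|p|\le E/w_0$ on that circle. Since $p(0)=1$, we conclude that $E\ge w_0$. ∎

**Remark 3.** Scheduling the proportional gain of the one-predecessor law does not suffice. Such a schedule gives $S_n=\prod_{i\le n}(1+k_iP)$ with real $k_i$. When $\rho=2$, $\operatorname{Re}P(j\omega)$ is positive at zero and negative at high frequency, so it vanishes at some $\omega_1$. Hence $E_n\ge|W(j\omega_1)|$ for every $n$. This is a positive floor unless $W(j\omega_1)=0$.

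### 4.3. Filters and preview under an unknown lag

The preceding bounds concern laws that use data from the current point of the path. A polynomial lower bound persists without this restriction when the lag is uncertain.

**Proposition 10.** *Let $F_1\ne0$, and let every vehicle have the actuator $1/(1+\sigma s)$. Suppose the feedback is stabilizing for every $\sigma\in[0,\sigma_0]$. Let each $u_{l,n}$ be a sum of LTI filters applied to $\kappa$ and to $\mathbf e_i,\delta_i,u_{l,i}$ for $i<n$. The filters may be improper or noncausal, but have continuous frequency responses independent of $\sigma$. Then, uniformly over such laws,*

$$
\sup_{0\le\sigma\le\sigma_0}E_n\ge(\mathrm e^{-4}-o(1))\,\frac{|F_1|}{mv_x^2}\,\frac{\sigma_0^2}{n^4}.
$$

*Proof.* Fix $s=j\omega$ with $\omega=(n+1)^2/\sigma_0$ and $n$ large. Solving the feedback loop gives

$$
\delta_i=z\,\bigl(u_{l,i}+\mathbf K_{fb}\hat{\mathbf M}^{-1}\mathbf F\kappa\bigr),\qquad
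z=\bigl(1+j\omega\sigma+\mathbf K_{fb}\hat{\mathbf M}^{-1}\mathbf B\bigr)^{-1}.
$$

By induction, $\delta_i/\kappa$ is a polynomial in $z$ of degree at most $i+1$. It has no constant term, and its coefficients do not depend on $\sigma$. Hence $y_n/\kappa=p(z)$, where $\deg p\le n+1$ and

$$
|p(0)|=\bigl|[1\ \ 0]\hat{\mathbf M}^{-1}\mathbf F\bigr|\sim\frac{|F_1|}{mv_x^2\omega^2}.
$$

We have $\mathbf K_{fb}\hat{\mathbf M}^{-1}\mathbf B=O(1/\omega)$. As $\sigma$ varies, $z$ therefore traces a circular arc of diameter at least $1/2$ that comes within $2/(n+1)^2$ of the origin. Lemma 4(b) gives $g(0)\le4/(n+1)$ for this arc. By Lemma 4(a), the maximum of $|p|$ on the arc is at least $\mathrm e^{-4}|p(0)|$. ∎

We do not claim that the exponent $4$ is sharp.

## 5. Numerical values

We evaluate the constants for the Lincoln MKZ parameters and gains of Li et al. (2026a), at $v_x=10$ m/s. The values come from the formulas above, not from simulation. Equations (2) and (5) give

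$$
c\approx2.865,\qquad\tau\approx9.395\ \mathrm m^{-1},\qquad\mu\approx4.868\ \mathrm m^{-1},\qquad\lambda\approx5.59\ \mathrm m^{-2}.
$$

The characteristic polynomial is $\chi\approx s^4+9.395s^3+23.70s^2+6.370s+0.362$. The zeros of $N$ are near $-0.76$ and $-3.77$, and those of $N_W$ are near $-0.0015$ and $-6.13$. None is a root of $\chi$, so Theorem 8 applies. The coefficient test reported by Li et al. gives (4), so Proposition 1 and Theorems 6 and 9(a) also apply.

*Table 2. Asymptotic error gains for the published vehicle.*

| Law | $E_n$ in $\mathrm m^2$, as $n\to\infty$ |
|---|---|
| Best derivative-free law | $4.77/\ln^2n$ |
| Published design | $0.377/n$ |
| Best full-state law | $0.102/n^2$ |

## 6. Conclusion

The published LFP design attenuates the worst-case lateral error like $1/n$. A two-predecessor modification achieves $n^{-2}$, and no gains on the same signals improve this order. Under the published design conditions, removing the derivative slows the optimal rate to $1/\ln^2n$. With a steering lag, the first derivative becomes necessary for convergence within the classes $\mathcal D_d$. Further derivatives below the relative degree do not improve the order.

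These are asymptotic statements about a linear, noise-free model. The laws in Theorems 7–9 use the model and may require very large gains, so their role is to establish sharpness. Law (7) has bounded weights and applies to any design satisfying (4).

## Appendix A. Proof of Lemma 2

We adapt the weighted Chebyshev construction of Markov and Bernstein (Achieser, 1956). Since $\mathcal R_n\subset\mathcal R_{n+1}$, it suffices to treat even $n$. Write $kn=2J$.

An element of $\mathcal R_n$ is $q/\chi^n$ with $q$ real and monic of degree $2J-2$. Deleting the odd part of $q$ does not increase $|q(j\omega)|$, so we may take $q$ even. Put $t=\omega^{-2}$ and $D(t)=\prod_i(1+\alpha_i^2t)$. Then $|\chi(j\omega)|^2=\omega^{2k}D(t)$, and the problem becomes

$$
\min\Bigl\{\sup_{t\ge0}\frac{|Q(t)|}{D(t)^{n/2}}:\ Q\text{ real},\ \deg Q\le J,\ Q(0)=0,\ Q'(0)=1\Bigr\}. \tag{13}
$$

For small $\epsilon>0$, the numbers $\tilde\alpha_i=\alpha_i(1-\alpha_i^2\epsilon^2)^{-1/2}$ have positive real parts and are closed under conjugation. Set

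$$
x=\sqrt{t+\epsilon^2},\qquad\Pi(x)=\prod_i(1+j\tilde\alpha_ix).
$$

Then $\overline{\Pi(x)}=\Pi(-x)$ and $|\Pi(x)|^2=D(t)/D(-\epsilon^2)$. The continuous argument $\phi$ of $\Pi$, with $\phi(0)=0$, satisfies

$$
\phi'(x)=\sum_i\operatorname{Re}\frac1{\tilde\alpha_i^{-1}+jx}>0,\qquad\phi(\infty)=\frac{k\pi}2.
$$

Moreover, $\phi'(x)\to\tau$ as $(\epsilon,x)\to(0,0)$. For large $n$, continuity in $\epsilon$ therefore provides $\epsilon\sim\pi/(2n\tau)$ with $n\phi(\epsilon)=\pi/2$.

The function $\operatorname{Re}\Pi(x)^n$ is an even polynomial in $x$ of degree at most $2J$. Hence

$$
f(t):=-\cos n\phi(x)=\frac{Q_*(t)}{D(t)^{n/2}}
$$

for a real polynomial $Q_*$ of degree at most $J$. We have $|f|\le1$, $f(0)=0$, and

$$
Q_*'(0)=f'(0)=\frac{n\phi'(\epsilon)}{2\epsilon}\sim\frac{(n\tau)^2}\pi.
$$

Thus $Q_*/f'(0)$ is feasible in (13), with value $1/f'(0)$.

Suppose a feasible $Q$ had a smaller value. The function $f$ takes the values $\pm1$ alternately at the $J$ points of $(0,\infty]$ where $n\phi=\pi,2\pi,\dots,J\pi$. The nonzero polynomial $Q_*-f'(0)Q$ would then have at least $J-1$ positive zeros. It also has a double zero at $0$, which is impossible in degree at most $J$. The minimum in (13) is therefore $1/f'(0)\sim\pi/(\tau n)^2$. ∎
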